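\documentclass[aps,twocolumn,groupedaddress]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\id}{\mathds{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CH}{\mathcal{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}

\title{Learning Lattice Hamiltonians at the Holevo--Cram\'er--Rao Limit\\ in the Absence of Glassy Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Score matching learns a quantum Hamiltonian from copies of its Gibbs state without computing the partition function. We ask how much precision this must cost. Consider a finite-range Hamiltonian on $n$ lattice qubits, with known Pauli terms and all coefficients unknown, at any fixed temperature. For every fixed $\varepsilon>0$, we construct a polynomial-time estimator whose total mean squared error is at most $1+\varepsilon+Cg^{1/10}$ times the Holevo--Cram\'er--Rao bound of the given state. Here $g$ is a point-to-set correlation, taken at a fixed distance, that measures glassy order. The number of copies need only exceed a constant and $\log^4 n$. The term in $g$ can be made arbitrarily small for all chains, at high temperature, and for large translation-invariant systems with finitely many pure phases, even at critical points and at phase coexistence. For classical Hamiltonians, including spin glasses, we come within $1+\varepsilon$ of the worst-case Cram\'er--Rao bound over a slightly larger range of couplings, with no condition on $g$. The estimator measures the copies collectively, and its constants are independent of $n$ but not explicit.
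\end{abstract}

\maketitle

\section{INTRODUCTION}

A thermal state carries a definite amount of information about the couplings that produced it. Quantum estimation theory quantifies this amount by the Holevo--Cram\'er--Rao bound~\cite{holevo}, which is attainable as the number of copies tends to infinity~\cite{HM,KG,YFG}. For a many-body system, attainability is a statement of principle. The optimal measurement is defined through exponentially large matrices, and the estimator is calibrated by derivatives of the partition function. It is natural to ask whether an efficient procedure can extract the same information.

Work on Hamiltonian learning has so far determined how the error \emph{scales}. Polynomial sample complexity was proved in Ref.~\cite{AAKS}, optimal scaling at high temperature in Ref.~\cite{HKT}, and polynomial time at every fixed temperature in Ref.~\cite{BLMT}. On lattices, Chen, Anshu and Nguyen~\cite{CAN} obtained nearly optimal dependence on size and accuracy. Building on Bergamaschi's stationarity test~\cite{Berg}, Yang~\cite{Yang} reduced the temperature dependence to $\e{O(\beta)}$ and asked for the sharp exponent. Optimal scaling is also known for chains~\cite{chains}. These guarantees concern the worst case and leave unspecified constants in the exponent. They do not compare an algorithm with the information contained in the state at hand, which is the subject of the lower bounds in Refs.~\cite{GP,Far}.

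The question is especially natural for score matching~\cite{hyv}, whose purpose is to discard the partition function. Shukla, Jayakumar and Lokhov~\cite{SJL} introduced an operator version built on local probes and a trace integration-by-parts identity, and left its statistical analysis open. Dong and Leng~\cite{DL} developed a symmetric version and proved optimal scaling at high temperature. Classically, discarding the normalization is known to lose efficiency~\cite{besag,KHR}. The loss can be controlled by a Poincar\'e inequality~\cite{KHR}, reduced by conditioning on larger blocks~\cite{Jan,LJ}, or nearly removed by running a rapidly mixing Markov chain~\cite{GHG}. It can be large: in Sec.~\ref{sec:classical} we show that the loss function of Ref.~\cite{SJL} misses the Cram\'er--Rao bound of an Ising chain by a factor exponential in $\beta$.

In this work, we show that this loss is avoidable unless the state has glassy order. Optimally weighted score equations, with probes of fixed range, reach the Holevo--Cram\'er--Rao bound to within $1+\varepsilon$ in polynomial time. We assume no mixing time, no spectral gap and no rate of decay of correlations. To our knowledge, this is the first such guarantee for noncommuting lattice systems at low temperature.

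Three facts drive the proof. First, the score equations are complete: in infinite volume, the only observables orthogonal to all of them are those that label pure phases. Second, phase labels affect only a vanishing fraction of the directions in parameter space, unless the order is glassy. Third, the symmetric operator score coincides with Holevo's commutation operator. The corrections that account for incompatible measurements are therefore score equations as well.

\section{LEARNING PROBLEM AND OPTIMALLY WEIGHTED SCORE MATCHING}

\subsection{Problem formulation}

Let $\Lambda\subset\mathbb Z^D$ be a set of $n$ qubits, with the $\ell_\infty$ distance. Let $P_1,\dots,P_m$ be known, distinct, nonidentity Pauli strings whose supports have diameter at most $R$ and cover $\Lambda$. Fix a site $x_a$ in the support of each $P_a$. We receive $N$ copies of
\begin{equation}
\rho_\theta=\frac{\e{-H_\theta}}{\Tr\e{-H_\theta}},\qquad H_\theta=\sum_{a=1}^m\theta_aP_a,
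\end{equation}
where $\theta\in\Theta=[-\beta,\beta]^m$ is unknown. The inverse temperature is absorbed into $\theta$. The risk of an estimator is $\E|\hat\theta-\theta|^2$, with $|\cdot|$ the Euclidean norm. We write $\av{B}=\Tr\rho_\theta B$. The constants $c,C$ depend only on $D,R,\beta$.

\medskip\noindent\textbf{The benchmark.} Let $\mathcal H$ be the real Hilbert space of Hermitian operators with inner product $(A,B)=\re\av{AB}$ and norm $\|\cdot\|_\rho$. Put $\mu=[H_\theta,\cdot\,]$. The symmetric logarithmic derivatives, defined by $\partial_a\rho=\frac12\{L_a,\rho\}$, are
\begin{equation}
L_a=\av{P_a}-\Phi(\mu)P_a,\qquad \Phi(x)=\frac{\tanh(x/2)}{x/2}.
\label{eq:sld}
\end{equation}
They satisfy $\|L_a\|_\rho\le1$. The partition function enters through $\av{P_a}$.

We identify a list $X=(X_1,\dots,X_m)$ of observables with a linear map $\mathbb R^m\to\mathcal H$, and write $T=(L_1,\dots,L_m)$. With $\mathsf Z_{ab}=\av{X_aX_b}$, the Holevo--Cram\'er--Rao bound is
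\begin{equation}
\CH(\theta)=\min_{T^*X=\id}h(X),\quad h(X)=\Tr\re\mathsf Z+\|\imag\mathsf Z\|_1 .
\label{eq:holevo}
\end{equation}
Every estimator that is locally unbiased at $\theta$ has risk at least $\CH(\theta)/N$, whatever joint measurement and computation it uses~\cite{holevo,HM}. For the asymptotic Bayesian version, which covers biased estimators, see Ref.~\cite{GG}. If the $P_a$ are real matrices, then $\CH=\Tr\mathcal F^{-1}$, where $\mathcal F=T^*T$ is the quantum Fisher information. Since $m=\Tr T^*X\le\sqrt m\,\|X\|_2$, we always have
\begin{equation}
\CH(\theta)\ge m .
\label{eq:Cm}
\end{equation}

\subsection{Score equations}

The score of Ref.~\cite{SJL} along a probe $F$ is $\mathcal DF=F-\e{-\mu}F$. Its norm can be very large at low temperature. We use its Cayley transform
\begin{equation}
JF=-\im\,\mathcal D(2-\mathcal D)^{-1}F=-\im\tanh(\mu/2)F ,
\end{equation}
which is the symmetric score of Ref.~\cite{DL} up to normalization. Put $F_\pm=(1+\e{\mp\mu})^{-1}F$. Then $F_-\rho_\theta=\rho_\theta F_+$, so for any Hermitian $O$ and $F$ the observable
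\begin{align}
\psi(O,F)&=\tfrac12\{O,JF\}+\tfrac{\im}{2}[O,F]\notag\\
&=\im\,(OF_--F_+O)
\label{eq:psi}
\end{align}
has mean zero in $\rho_\theta$. This is the integration-by-parts identity. It can also be written as
\begin{equation}
\imag\av{OF}=(O,JF).
\end{equation}
Thus $J$ is an antisymmetric contraction on $\mathcal H$, namely Holevo's commutation operator~\cite{holevo} up to normalization, and
\begin{equation}
h(X)=\|X\|_2^2+\|X^*JX\|_1 .
\label{eq:h}
\end{equation}

\subsection{Choosing the probes}
\label{sec:probes}

Fix an integer $\ell$. To each term $a$ we attach three kinds of observables, all of which depend on $\theta$ and have mean zero in $\rho_\theta$.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item The observables $\psi(O,F)$, for all Pauli strings $O,F$ supported within distance $\ell$ of $x_a$.
\item The iterated scores $J^k\Phi(\mu)P_a$, for $1\le k\le\ell$.
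\item One reference observable $\Psi_a$, defined in Eq.~\eqref{eq:Psi}.
\end{enumerate}
The first kind replaces the logarithmic derivatives. The second accounts for incompatibility. The third guarantees bounded variance in every direction of parameter space. We call the whole list $S=(s_j)$. No $s_j$ involves the partition function.

\subsection{The estimator}
\label{sec:est}

The procedure combines optimal estimating equations~\cite{godambe} with a one-step correction of a pilot estimate. Besides $\ell$, it has two constant parameters, $K$ and $\eta$.

\medskip\noindent\textbf{1. Pilot.} Using $o(N)$ copies and the algorithm of Ref.~\cite{Yang} (or~\cite{CAN}), find $\tilde\theta\in\Theta$ with $\|\tilde\theta-\theta\|_\infty\le N^{-1/3}$.

\medskip\noindent\textbf{2. Calibration.} Using $o(N)$ further copies, estimate the matrices $\av{s_js_k}$ and $\Gamma_{ja}=-\av{\partial_as_j}$ for nearby indices, with the observables evaluated at $\tilde\theta$.

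\medskip\noindent\textbf{3. Weights.} Find a real matrix $A$ that minimizes the estimated value of $h(SA)$ subject to
\begin{equation}
\|A\|\le2K,\qquad \|\hat\Gamma^{\top}A-\id\|\le2KN^{-1/4}.
\label{eq:sdp}
\end{equation}
This is a semidefinite program with matrices of dimension $O(n)$. It is a restriction of the exponentially large program for $\CH$~\cite{AFD}.

\medskip\noindent\textbf{4. Correction.} On the remaining copies, jointly measure the sample averages of the $m$ observables $S(\tilde\theta)A$, using Gaussian pointers in the manner of Arthurs and Kelly~\cite{AK}. Add the outcome to $\tilde\theta$ and project onto $\Theta$.

\section{RESULTS}

\subsection{Attaining the bound}

For an operator $B$ supported within distance $r$ of a site $x$, define the point-to-set correlation
\begin{equation}
\zeta_{x,r}(B)=\sup_{\|Q\|\le1}\big|\av{BQ}-\av B\av Q\big|,
\end{equation}
where $Q$ acts only on sites farther than $r$ from $x$. Such correlations are a standard probe of amorphous order~\cite{BB,MS}. They also detect ordinary symmetry breaking, which is harmless here. We remove that contribution by allowing a spread-out combination of nearby terms to be subtracted.

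\begin{definition}[Glass parameter]
For $r\ge R$, let
\begin{equation}
g_\theta(r)=\frac1m\sum_{a=1}^m\min_u\Big\{|u|^2+\|B_{a,u}\|\,\zeta_{x_a,r}(B_{a,u})\Big\},
\end{equation}
where $B_{a,u}=P_a-\sum_bu_bP_b$, and $b$ runs over the terms supported within distance $r$ of $x_a$.
\end{definition}

The function $g_\theta$ is nonincreasing and lies in $[0,1]$. By ``absence of glassy order'' we mean that it becomes small at a distance independent of $n$. This is a property of the single state $\rho_\theta$. Nothing is required of other boundary conditions or of nearby Hamiltonians.

\begin{theorem}[Statistical efficiency in polynomial time]
\label{thm:main}
Fix $D,R,\beta$. There is a constant $C$ with the following property. For every $r\ge R$ and $\varepsilon>0$ there are $\ell,K,\eta$ and $N_0$ such that the estimator of Sec.~\ref{sec:est} satisfies
\begin{equation}
N\,\E|\hat\theta-\theta|^2\le\big(1+\varepsilon+C\,g_\theta(r)^{1/10}\big)\,\CH(\theta)
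\label{eq:main}
\end{equation}
for every $\Lambda$, every set of terms, every $\theta\in\Theta$ and every $N\ge\max\{N_0,\log^4n\}$. It uses $\mathrm{poly}(n,N)$ quantum gates and classical operations.
\end{theorem}

The proof is in Appendices~\ref{app:loc}--\ref{app:est}. Lemma~\ref{lem:complete} shows that the observables (S1) approximate the logarithmic derivatives up to an error controlled by $g_\theta(r)$. Proposition~\ref{prop:weights} converts this into bounded weights that nearly solve Eq.~\eqref{eq:holevo}. Proposition~\ref{prop:est} shows that the estimator does as well as any bounded weights.

\subsection{Systems without glassy order}

We call an infinite-volume equilibrium state a KMS state, and an extremal KMS state a pure phase~\cite{BR}.

\begin{theorem}[Vanishing of the glass parameter]
\label{thm:g}
(i) If $D=1$, or if $\beta$ is below a threshold depending on $D$ and $R$, then $g_\theta(r)\to0$ as $r\to\infty$, uniformly in $\Lambda$, the terms and $\theta\in\Theta$.

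(ii) Let the terms and the true couplings be the restriction of a translation-invariant model to a cube of side $L$. Suppose there is an integer $L_0$ such that every KMS state dominated by a multiple of a translation-invariant KMS state is $L_0\mathbb Z^D$-periodic. Then
\begin{equation}
\lim_{r\to\infty}\limsup_{L\to\infty}g_\theta(r)=0 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:g}. The hypothesis of (ii) holds whenever there are finitely many pure phases, because translations permute them. It therefore allows critical points, first-order transitions and broken discrete symmetries. The estimator is not told that the couplings are translation invariant.

In both cases, a suitable $r$ makes the right-hand side of Eq.~\eqref{eq:main} at most $(1+2\varepsilon)\CH(\theta)$. In case (ii), $r$ depends on the model and $L$ must be large enough.

\subsection{Classical limit}
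\label{sec:classical}

\noindent\textbf{The gain can be exponential in $\beta$.} Take the Ising chain $H=-\sum_a\theta_aZ_aZ_{a+1}$ with $m\ge2$ and true couplings $\theta_a=\beta$. The bonds are independent, and $\CH=m\cosh^2\beta$. The classical loss of Ref.~\cite{SJL} is $\sum_i(\e{-2\Delta_i}-2\e{\Delta_i})$, where $\Delta_i$ is the energy cost of flipping spin $i$.

The $a$-th component of its gradient has modulus at least $4\e{8\beta}$ when bond $a$ and a neighboring bond are both broken. This event has probability at least $\e{-4\beta}/4$, so the gradient covariance $V$ has $\Tr V\ge4m\e{12\beta}$. The expected Hessian $G$ is tridiagonal with entries $O(\e{4\beta})$. The asymptotic covariance $G^{-1}VG^{-1}$ of the empirical minimizer thus has trace at least of order $m\e{4\beta}$, which exceeds $\CH$ by a factor of order $\e{2\beta}$. Theorems~\ref{thm:main} and~\ref{thm:g} replace this factor by $1+\varepsilon$.

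\medskip\noindent\textbf{Spin glasses.} For classical models, worst-case optimality needs no condition on $g$.

\begin{theorem}[Worst-case optimality for classical models]
\label{thm:classical}
Suppose that every $P_a$ is a product of $Z$ operators. For every $\varepsilon\in(0,1)$ there are $N_0$, independent of $\Lambda$, and a polynomial-time estimator of the same form such that, for $N\ge\max\{N_0,\log^4n\}$,
\begin{equation}
\max_{\|\theta\|_\infty\le\beta}N\,\E|\hat\theta-\theta|^2\le(1+\varepsilon)\max_{\|\theta'\|_\infty\le\beta+\varepsilon}\CH(\theta').
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:classical}, writes any Gibbs measure as a mixture of nearby Gibbs measures in which distant spins carry almost no information about a typical term.

\section{DISCUSSION}

For lattice systems without glassy order, the partition function is not needed for statistical efficiency. Score equations of bounded range contain all but an arbitrarily small fraction of the information relevant to the total error, and a polynomial-time measurement extracts it. The resulting temperature dependence is that of the Holevo--Cram\'er--Rao bound of each individual system.

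The result has three limitations. The constants come from compactness, so we have no explicit bound on $\ell$ or $N_0$, and we do not claim that the procedure is practical. The final measurement is collective across copies. Finally, the risk is the total error when all local couplings are unknown. A single collective parameter, such as a uniform field at phase coexistence, can carry anomalously large Fisher information, and the theorem does not assert efficiency for that parameter alone.

We do not know whether some polynomial-time estimator can dispense with the term in $g$, or whether Theorem~\ref{thm:classical} extends to noncommuting terms.

\onecolumngrid
\appendix

\section{Locality of the score equations}
\label{app:loc}

Let $\mathsf E_{x,r}$ be the normalized partial trace over the sites farther than $r$ from $x$, and put
\begin{equation}
\|B\|_{x,p}=\|B\|+\sup_{r\ge0}(1+r)^p\|B-\mathsf E_{x,r}B\| .
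\end{equation}
We write $B\prec_x\lambda$ if $\|B\|_{x,p}\le C_p\lambda$ for every $p$, with constants independent of $\Lambda$, the terms, $\theta\in\Theta$ and all site and term labels. For operators built from $\ell$, the constants may depend on $\ell$. A \emph{smooth field at $x$} is a map $\theta\mapsto B(\theta)$ such that, for every $p$,
\begin{equation}
B\prec_x1,\qquad \partial_aB\prec_x(1+|x-x_a|)^{-p},\qquad \partial_a\partial_bB\prec_x(1+|x-x_a|+|x-x_b|)^{-p}.
\end{equation}

Let $\tau_t=\e{\im t\mu}$. We use the Lieb--Robinson bound~\cite{LR,NSY} in the following form. If $B$ is supported within distance $r$ of $x$, then
\begin{equation}
\|\tau_tB-\mathsf E_{x,r+d}\,\tau_tB\|\le C(1+r)^D\,\e{C|t|-d}\,\|B\| .
\label{eq:LR}
\end{equation}

\begin{lemma}[Locality calculus]
\label{lem:loc}
Let $B\prec_x1$ and $B'\prec_y1$.
\begin{enumerate}[label=(\alph*)]
\item $[B,B']\prec_x(1+|x-y|)^{-p}$ for every $p$. If $x=y$, then $BB'\prec_x1$.
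\item If $f$ is smooth, and $f$ and all its derivatives are bounded, then $f(\mu)B\prec_x1$. Also $\mu B\prec_x1$.
\item These operations take smooth fields to smooth fields, with the same decay factor in (a).
\end{enumerate}
Each norm of an output is controlled by finitely many norms of the inputs.
\end{lemma}

\begin{proof}
(a) Let $d=|x-y|$. Approximating $B$ and $B'$ on disjoint balls of radius $d/3$ gives $\|[B,B']\|\le C_q(1+d)^{-q}$ for every $q$. This controls the radii $r\le2d$. For $r>2d$, approximate both factors on balls of radius $r/2$, at cost $C_q(1+r)^{-q}$. Products are approximated in the same way.

(b) Summing (a) over the terms gives $\mu B\prec_x1$. Next,
\begin{equation}
\|\tau_tB\|_{x,p}\le C_p(1+|t|)^p\|B\|_{x,p}.
\end{equation}
For radii $r\le4C|t|$ this is trivial. For larger $r$, replace $B$ by $\mathsf E_{x,r/2}B$ and apply Eq.~\eqref{eq:LR}. All derivatives of $f(x)/(1+x^2)$ are integrable, so
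\begin{equation}
f(\mu)B=\int k(t)\,\tau_t\big((1+\mu^2)B\big)\,dt
\label{eq:fourier}
\end{equation}
with a bounded kernel $k$ that decays faster than any power. The claim follows.

(c) Apply the Leibniz rule and Duhamel's formula
\begin{equation}
\partial_a(\tau_tB)=\tau_t(\partial_aB)+\im\int_0^t\tau_{t-u}\big([P_a,\tau_uB]\big)\,du
\end{equation}
once or twice. By (a), each commutator with $P_a$ supplies the decay in $|x-x_a|$. The cost is a polynomial in $t$, which $k$ absorbs.
\end{proof}

\begin{definition}[Stein field]
A Hermitian smooth field $s$ at $x$ is a \emph{Stein field} if, for all $\theta\in\Theta$, we have $\av{s(\theta)}=0$ and $|\av{Q\,s(\theta)}|\le C_p(1+|x-y|)^{-p}$ for every $p$ and every $Q\prec_y1$.
\end{definition}

Stein fields are thus weakly correlated with distant observables in every phase. The source of this property is the following identity. If $B_-\rho=\rho B_+$, cyclicity of the trace gives
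\begin{equation}
\av{Q\,(OB_--B_+O)}=\av{[B_+,Q]\,O}.
\label{eq:ward}
\end{equation}
By Lemma~\ref{lem:loc}, $\psi(O,F)$ is a Stein field whenever $O$ and $F$ are Hermitian smooth fields at $x$. This covers (S1). It also covers (S2), because $JF=\psi(\id,F)$.

\section{Completeness of the score equations}
\label{app:complete}

\subsection{Limit systems}

Given a sequence of finite systems with marked sites, translate each marked site to the origin. Along a subsequence, the site sets and the coefficients of all Pauli strings converge pointwise, and the states converge on local operators to a state $\omega$. By Eqs.~\eqref{eq:LR} and~\eqref{eq:fourier}, $\tau_tB$ and $f(\mu)B$ converge in norm for every local $B$. We call the result a \emph{limit system}. Lemma~\ref{lem:loc}(a,b) remains valid in it.

We use the following standard facts~\cite[Sec.~5.3]{BR}.
\begin{enumerate}[label=(K\arabic*)]
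\item The limit $\omega$ is a KMS state for $\tau$. That is, $\omega(OA)=\omega(\tau_{-\im}(A)\,O)$ for all $O$ and all entire analytic $A$.
\item Let $\mathcal M$ be the von Neumann algebra of its GNS representation, with cyclic vector $\xi$. Then $\xi$ is separating for $\mathcal M$. Since the spin algebra is simple, $\omega$ is faithful.
\item Every normal positive KMS functional on $\mathcal M$ has the form $\omega(z\,\cdot)$, where $z\ge0$ is affiliated with the center $\mathcal Z$ of $\mathcal M$.
\end{enumerate}
Let $\mathsf E_{\mathcal Z}$ be the $\omega$-preserving conditional expectation onto $\mathcal Z$.

\begin{lemma}[Only phase labels escape the score equations]
\label{lem:rigid}
In a limit system, let $\sigma$ be a normal Hermitian functional on $\mathcal M$ that vanishes on $\psi(O,F)$ for all Pauli strings $O,F$. Then $\sigma$ is $\tau$-invariant and $\sigma=\sigma\circ\mathsf E_{\mathcal Z}$.
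\end{lemma}

\begin{proof}
By linearity, normality and Lemma~\ref{lem:loc}, we have $\sigma(OF_-)=\sigma(F_+O)$ for all $O\in\mathcal M$ and all $F$ whose norms $\|F\|_{0,p}$ are finite. Take $O=\id$ and $F=\mu\coth(\mu/2)\,\tau_tA$ with $A$ local. This gives $\sigma(\mu\,\tau_tA)=0$, so $\sigma$ is invariant.

For $w>0$ and complex $z$, put
\begin{equation}
A^{(z)}=\frac1{w\sqrt\pi}\int\e{-(t-z)^2/w^2}\tau_t(A)\,dt .
\end{equation}
For local $A$, the choice $F=A^{(0)}+A^{(-\im)}$ has $F_-=A^{(0)}$ and $F_+=A^{(-\im)}$. Hence
\begin{equation}
\sigma(OA^{(0)})=\sigma(A^{(-\im)}O).
\label{eq:kms}
\end{equation}
Both sides are normal in $A$, so Eq.~\eqref{eq:kms} holds for all $A\in\mathcal M$.

Let $\sigma=\sigma_+-\sigma_-$ be the Jordan decomposition, and let $e$ be the support projection of $\sigma_+$. By uniqueness of this decomposition, $\sigma_\pm$ and $e$ are invariant. Let $A=eA(\id-e)$, and take $O=A^{(0)\dagger}$ in Eq.~\eqref{eq:kms}. Using invariance on the right-hand side, we obtain
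\begin{equation}
0\ge-\sigma_-\big(A^{(0)\dagger}A^{(0)}\big)=\sigma_+\big(A^{(-\im/2)}A^{(-\im/2)\dagger}\big)\ge0 .
\end{equation}
Since $\sigma_+$ is faithful on $e\mathcal Me$, we get $A^{(-\im/2)}=0$, and hence $A^{(0)}=0$. Letting $w\to0$ gives $A=0$. Thus $e$ is central.

It follows that $\sigma_+=\sigma(e\,\cdot)$ and $\sigma_-$ each satisfy Eq.~\eqref{eq:kms}. They are therefore normal positive KMS functionals, and (K3) finishes the proof.
\end{proof}

\subsection{A uniform finite-volume statement}

\begin{lemma}[Completeness]
\label{lem:complete}
For every $r$ and $\delta>0$, the following holds for all sufficiently large $\ell$, uniformly over systems. Let $B=\sum_bv_bP_b$, with $|v|\le2$, involve only terms supported within distance $r$ of $x_a$. Then there is a real combination $s$ of the observables (S1) attached to $a$, with coefficient vector of norm at most $\ell$, such that
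\begin{equation}
\|Tv-s\|_\rho^2\le\|B\|\,\zeta_{x_a,r}(B)+\delta .
\end{equation}
\end{lemma}

\begin{proof}
Otherwise, take counterexamples with $\ell\to\infty$ and pass to a limit system. We may assume that the operators $B$ converge, and that the numbers $\zeta_{x_a,r}(B)$ converge to some $\zeta$. By Eq.~\eqref{eq:sld}, $Tv$ converges to $L=\omega(B)-\Phi(\mu)B$.

Let $\mathcal H_\omega$ be the real Hilbert space obtained by closing the set of vectors $A\xi$ with $A$ Hermitian. Let $\chi\in\mathcal H_\omega$ be a unit vector orthogonal to all $\psi(O,F)\xi$. Lemma~\ref{lem:rigid} applies to $\sigma(A)=\frac12(\av{\chi,A\xi}+\av{\xi,A\chi})$. Put $z=\mathsf E_{\mathcal Z}B$. Since $\Phi(0)=1$,
\begin{equation}
|\sigma(L)|^2=|\sigma(z-\omega(B))|^2\le\omega(z^2)-\omega(B)^2=\omega(Bz)-\omega(B)\,\omega(z).
\end{equation}
The operator $z$ has norm at most $\|B\|$ and commutes with the full matrix algebra of the ball of radius $r$. It therefore lies in the weak closure of the local operators outside that ball. By Kaplansky's density theorem, the right-hand side is at most $\|B\|\zeta$.

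The squared distance from $L\xi$ to the span of the $\psi(O,F)\xi$ is thus at most $\|B\|\zeta$. Choose a finite combination $s$ with $\omega((L-s)^2)\le\|B\|\zeta+\delta/2$. The same combination is allowed in all but finitely many of the counterexamples, and its error there converges to $\omega((L-s)^2)$. This is a contradiction.
\end{proof}

\section{Reference observables}
\label{app:ref}

Write $\|B\|_{\rm KMS}^2=\Tr(\rho^{1/2}B^\dagger\rho^{1/2}B)$. The construction below is a linearized variant of the identifiability equation of Ref.~\cite{CAN}. Related lower bounds, with explicit constants, appear in Refs.~\cite{Berg,Yang}.

\begin{lemma}[Uniform faithfulness]
\label{lem:faith}
For a family of operators $B\prec_x1$ and any $\delta>0$, there is $c_\delta>0$ such that $\|B\|_{\rm KMS}^2\ge c_\delta(\|B\|^2-\delta)$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence with $\|B\|^2\ge\delta$ and $\|B\|_{\rm KMS}\to0$. Jensen's inequality gives
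\begin{equation}
\|B\|_{\rm KMS}^2=\av{B^\dagger\e{-\mu/2}B}\ge\av{B^\dagger B}\exp\Big(-\frac{\av{B^\dagger\mu B}}{2\av{B^\dagger B}}\Big).
\end{equation}
The norms $\|\mu B\|$ are bounded, so $\av{B^\dagger B}\to0$. Uniform locality makes the translated operators precompact in norm. In a limit system we obtain $B\ne0$ with $\omega(B^\dagger B)=0$, contradicting (K2).
\end{proof}

Let $F$ run over the single-site operators $X_x$ and $Z_x$. For a constant $\nu\ge1$ fixed below, put $G_F=\e{-\mu^2/\nu^2}F$ and $G_F^\pm=\e{\pm\mu/2}G_F$. With $\kappa(x)=(x/2)/\sinh(x/2)$, define
\begin{equation}
\Psi_a=\kappa(\mu)\sum_F\Big([G_F,P_a]\,G_F^--G_F^+\,[G_F,P_a]\Big).
\label{eq:Psi}
\end{equation}
Each summand is Hermitian and has the form in Eq.~\eqref{eq:ward}. Its size decays faster than any power of the distance from $F$ to $x_a$. Moreover, $\av{Q\,\kappa(\mu)Y}=\av{(\kappa(\mu)Q)\,Y}$ for all $Q,Y$. Hence $\Psi_a$ is a Stein field at $x_a$, with constants independent of $\ell$.

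\begin{lemma}[Reference solution]
\label{lem:ref}
There is a matrix $A_0$ with $\|A_0\|\le C$ such that $X_0=SA_0$ satisfies $T^*X_0=\id$ and $\|X_0\|\le C$.
\end{lemma}

\begin{proof}
We have $\partial_a\rho=\av{P_a}\rho-\rho^{1/2}(\kappa(\mu)^{-1}P_a)\rho^{1/2}$. Also $G_F^-\rho^{1/2}=\rho^{1/2}G_F$ and $\rho^{1/2}G_F^+=G_F\rho^{1/2}$. Therefore
\begin{equation}
(T^*\Psi)_{ab}=\Tr(\partial_a\rho\,\Psi_b)=\sum_F\Tr\big(\rho^{1/2}[G_F,P_a]^\dagger\rho^{1/2}[G_F,P_b]\big).
\end{equation}
For $V=\sum_au_aP_a$, this gives $u^\top T^*\Psi\,u=\sum_F\|[G_F,V]\|_{\rm KMS}^2$.

Put $v_x^2=\sum_au_a^2(1+|x-x_a|)^{-D-1}$, so that $\sum_xv_x^2\le C|u|^2$. Lemma~\ref{lem:loc}(a) and Cauchy--Schwarz give $[B,V]\prec_xv_x$ whenever $B\prec_x1$. We have $G_F-F=\nu^{-2}f(\mu/\nu)\mu^2F$ with $f(y)=(\e{-y^2}-1)/y^2$. Hence $G_F-F\prec_x\nu^{-2}$ uniformly in $\nu\ge1$, where $x$ is the site of $F$.

Every $P_a$ anticommutes with some $F$, and distinct Pauli strings are orthonormal for the normalized trace. Thus $\sum_F\|[F,V]\|^2\ge4|u|^2$. Fix $\nu$ so large that $\sum_F\|[G_F,V]\|^2\ge2|u|^2$ for all $u$. Applying Lemma~\ref{lem:faith} to $[G_F,V]/v_x$ with small $\delta$ gives $u^\top T^*\Psi\,u\ge c|u|^2$.

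Set $X_0=\Psi(T^*\Psi)^{-1}$. The Gram matrix of the Stein fields $\Psi_a$ has bounded absolute row sums, so $\|\Psi\|\le C$.
\end{proof}

\section{Nearly optimal weights}
\label{app:weights}

Two consequences of Eq.~\eqref{eq:h} will be used. For maps $X,Y$ and any orthogonal projection $\Pi$ on $\mathbb R^m$,
\begin{equation}
|h(X)-h(Y)|\le2\|X-Y\|_2\big(\|X\|_2+\|Y\|_2\big),\qquad h(X\Pi)\le h(X).
\label{eq:hcont}
\end{equation}
Lemma~\ref{lem:ref} gives $\CH\le h(X_0)\le Cm$.

\begin{proposition}
\label{prop:weights}
For every $r\ge R$ and $\varepsilon>0$ there are $\ell$ and $K$ such that, for every system, some real matrix $A$ satisfies
\begin{equation}
\|A\|\le K,\qquad T^*SA=\id,\qquad h(SA)\le\big(1+\varepsilon+Cg_\theta(r)^{1/10}\big)\,\CH(\theta).
\end{equation}
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$ and put $\gamma=(g_\theta(r)+\delta)^{1/2}$. The constants $C$ below do not depend on $r$, $\delta$ or $\ell$.

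\emph{Step 1: the logarithmic derivatives.} Let the columns of $U$ be the minimizers $u$ in the definition of $g_\theta(r)$. Each has norm at most $1$, since the choice $u=0$ has value at most $1$. Lemma~\ref{lem:complete} gives $T(\id-U)=SA_1+E$, with $\|A_1\|\le\ell$ and $\|U\|_2^2+\|E\|_2^2\le\gamma^2m$. Since $\|T\|_2\le\sqrt m$,
\begin{equation}
\|T-SA_1\|_1\le\|E\|_1+\|TU\|_1\le2\gamma m .
\label{eq:tracenorm}
\end{equation}

\emph{Step 2: the form of a near-optimizer.} Let $X$ minimize $h(X)+\delta\|X\|_2^2$ subject to $T^*X=\id$. Then $h(X)\le(1+\delta)\CH$, and so $\|X\|_2^2\le Cm$. By Eq.~\eqref{eq:h}, the objective equals
\begin{equation}
\max_M\ \Tr\big[X^*\big((1+\delta)X+JXM\big)\big],
\end{equation}
where $M$ ranges over real antisymmetric contractions. The map $X\mapsto JXM$ is a symmetric contraction in the Hilbert--Schmidt inner product. The expression is therefore strongly convex in $X$ and affine in $M$, and it has a saddle point. At the saddle point,
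\begin{equation}
(1+\delta)X+JXM=TW
\end{equation}
for a matrix $W$ of Lagrange multipliers. Thus $\|TW\|_2\le C\sqrt m$. Since $W=X_0^*TW$, we also have $\|W\|_2\le C\sqrt m$. Solving for $X$ gives
\begin{equation}
X=\sum_{k\ge0}\frac{(-1)^k}{(1+\delta)^{k+1}}\,J^kT\,WM^k .
\end{equation}
The operator $J$ annihilates constants, so the columns of $-J^kT$ for $1\le k\le\ell$ are exactly the observables (S2). Increase $\ell$ until the sum $Y'$ of the terms with $k>\ell$ has $\|Y'\|_2\le\delta\sqrt m$. Then
\begin{equation}
X=SA_2+Y,\qquad Y=(1+\delta)^{-1}(T-SA_1)W+Y',\qquad \|A_2\|_2\le C\ell\sqrt m .
\end{equation}

\emph{Step 3: discarding a few directions.} The operator norm of $T$ can grow with $n$, for instance at a critical point, so we work with singular values. Let $\mathfrak s_t(Y)$ be the distance in operator norm from $Y$ to the maps of rank at most $tm$. We use the standard inequalities
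\begin{equation}
\mathfrak s_{t+t'}(Y_1+Y_2)\le\mathfrak s_t(Y_1)+\mathfrak s_{t'}(Y_2),\qquad
\mathfrak s_{t+t'}(Y_1Y_2)\le\mathfrak s_t(Y_1)\,\mathfrak s_{t'}(Y_2),\qquad
\mathfrak s_t(Y)\le\frac{\|Y\|_p}{(tm)^{1/p}} .
\end{equation}
Take $t=\gamma^{2/5}\le2$. Equation~\eqref{eq:tracenorm} and Step 2 give
\begin{equation}
\mathfrak s_{3t}(Y)\le C\gamma t^{-3/2}=Ct,\qquad \mathfrak s_{4t}(T^*Y)\le C\sqrt t,\qquad \mathfrak s_t(A_2)\le C\ell/\sqrt t .
\end{equation}
Let $\Pi$ project onto the common kernel of the three low-rank approximants. It has corank at most $8tm$, and
\begin{equation}
\|Y\Pi\|\le Ct,\qquad\|T^*Y\Pi\|\le C\sqrt t,\qquad\|A_2\Pi\|\le C\ell/\sqrt t .
\end{equation}

\emph{Step 4: restoring the constraint.} Define $A=A_2\Pi+A_0(\id-\Pi+T^*Y\Pi)$. Since $t\ge\delta^{1/5}$, its norm is bounded by a constant $K$ independent of the system. We have
\begin{equation}
SA=X\Pi-Y\Pi+X_0(\id-\Pi+T^*Y\Pi).
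\end{equation}
Hence $T^*SA=\id$ and $\|SA-X\Pi\|_2\le C\sqrt{tm}$. By Eq.~\eqref{eq:hcont},
\begin{equation}
h(SA)\le(1+\delta)\,\CH+C\,(g_\theta(r)+\delta)^{1/10}\,m .
\end{equation}
Now use Eq.~\eqref{eq:Cm} and choose $\delta$ small.
\end{proof}

\section{Risk and running time of the estimator}
\label{app:est}

In this appendix, implicit constants may depend on $\ell,K,\eta$. The notation $o(\cdot)$ refers to $N\to\infty$, uniformly over all systems with $\log^4n\le N$.

\begin{proposition}
\label{prop:est}
Let $S$ be a list of Stein fields with a bounded number at each site. Suppose that $\|A\|\le K$ and $T^*SA=\id$ at the true parameter. Then the estimator of Sec.~\ref{sec:est} satisfies
\begin{equation}
N\,\E|\hat\theta-\theta|^2\le h(SA)+\eta m+o(m).
\end{equation}
\end{proposition}

Together with Proposition~\ref{prop:weights} and Eq.~\eqref{eq:Cm}, this proves Eq.~\eqref{eq:main}.

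\begin{proof}
The squared error never exceeds $4\beta^2m$, so events of probability $O(N^{-2})$ can be ignored. The matrices $\mathsf G_{jk}=\av{s_js_k}$ and $\Gamma_{ja}=-\av{\partial_as_j}$, taken at the true parameter, decay faster than any power of the distance. In particular, $\|S\|=O(1)$. Differentiating $\av{s_j(\theta)}=0$ gives $\Gamma=S^*T$.

\emph{Pilot.} By Theorem~1.1 of Ref.~\cite{Yang}, for fixed $D,R,\beta$, error $\alpha$ in $\ell_\infty$ with failure probability $\delta$ is achieved in polynomial time from $O(\alpha^{-2}\log(n/\delta))$ copies, up to powers of $\log(1/\alpha)$ and $\log\log(n/\delta)$. For $\alpha=N^{-1/3}$ and $\delta=N^{-2}$, this is $N^{11/12}\,\mathrm{polylog}\,N=o(N)$ copies. Write $\tilde s_j=s_j(\tilde\theta)$ and $\tilde S=S(\tilde\theta)$. Smoothness and Taylor's theorem give
\begin{equation}
\|\tilde s_j-s_j\|+\|\partial_a\tilde s_j-\partial_as_j\|=O(N^{-1/3}),\qquad
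\av{\tilde s_j}=\big(\Gamma(\theta-\tilde\theta)\big)_j+O(N^{-2/3}).
\label{eq:taylor}
\end{equation}

\emph{Calibration.} Let $w=N^{1/(40D)}$. Set to zero all entries whose indices are farther apart than $w$. For the others, measure the Hermitian and anti-Hermitian parts of $\tilde s_j\tilde s_k$, and the observables $\partial_a\tilde s_j$, after applying $\mathsf E_{x_j,2w}$, where $x_j$ is the site of $s_j$. The truncation errors are smaller than any power of $N$.

These observables fall into $O(w^{2D})$ groups with disjoint supports within each group. By Hoeffding's inequality, $O(w^{2D}N^{3/5}\log(nN))=o(N)$ copies give every entry to accuracy $N^{-3/10}$. Each row and column has $O(w^D)$ retained entries, so the operator-norm errors are $O(N^{1/40-3/10})$. Replace $\hat{\mathsf G}$ by the positive part of its Hermitian part. For large $N$,
\begin{equation}
\|\hat{\mathsf G}-\mathsf G\|\le N^{-1/4},\qquad\|\hat\Gamma-\Gamma\|\le N^{-1/4}.
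\end{equation}

\emph{Weights.} The estimated objective is the function in Eq.~\eqref{eq:holevo} with $\mathsf Z=A^\top\hat{\mathsf G}A$. It equals the minimum of $\Tr V$ over real symmetric $V\succeq A^\top\hat{\mathsf G}A$~\cite{holevo,AFD}, so its minimization is a semidefinite program. On the feasible set it differs from $h(SA)$ by $o(m)$. The matrix $A$ of the hypothesis satisfies Eq.~\eqref{eq:sdp} with inverse-polynomial slack. We therefore find, in polynomial time, a matrix $\hat A$ with
\begin{equation}
\|\hat A\|\le2K,\qquad\|\Gamma^\top\hat A-\id\|=O(N^{-1/4}),\qquad h(S\hat A)\le h(SA)+o(m).
\end{equation}
Put $X=\tilde S\hat A$. Equations~\eqref{eq:taylor} and~\eqref{eq:hcont} give
\begin{equation}
h(X)\le h(SA)+o(m),\qquad |\tilde\theta+\av X-\theta|=O\big(\sqrt m\,N^{-7/12}\big).
\label{eq:bias}
\end{equation}

\emph{Correction.} Let $N'=N-o(N)$ be the number of unused copies. For an observable $B$, let $\bar B$ be $N'^{-1/2}$ times its sum over these copies. Put $\Omega_{ab}=\imag\av{X_aX_b}$ and $\hat\Omega=\imag\hat A^\top\hat{\mathsf G}\hat A$. The commutators $[\tilde s_j,\tilde s_k]$ decay rapidly with distance, so the truncation argument above gives $\|\Omega-\hat\Omega\|=o(1)$.

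Take $m$ pointers with $[q_a,p_b]=\im\delta_{ab}$. Prepare them in the centered Gaussian state with a real wave function and
\begin{equation}
\av{qq^\top}=\tfrac12\Sigma,\qquad\av{pp^\top}=\tfrac12\Sigma^{-1},\qquad\Sigma=(\hat\Omega^\top\hat\Omega)^{1/2}+\eta\id .
\end{equation}
Apply $\mathcal U=\exp(-\im\,p\cdot\bar X)$, measure $q$, and report $q/\sqrt{N'}$. In the Heisenberg picture,
\begin{equation}
\mathcal U^\dagger q_a\mathcal U=q_a+\int_0^1\e{\im t\,p\cdot\bar X}\bar X_a\e{-\im t\,p\cdot\bar X}dt
=q_a+(\Omega p)_a+\bar X_a+\sum_j\hat A_{ja}\mathcal R_j .
\label{eq:AK}
\end{equation}
To describe the remainder, put $y=\hat Ap$. Then $\mathcal R_j$ is the sum of two parts. The first is the deviation of $\frac\im2\sum_ky_k[\bar{\tilde s}_k,\bar{\tilde s}_j]$ from its mean over the copies. The second is the second-order Taylor remainder.

The commutator in the first part is an average of $N'$ independent terms. Hence, for fixed $p$, the root mean square of $\mathcal R_j$ is at most
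\begin{equation}
N'^{-1/2}\Big(\sum_k|y_k|\,\|[\tilde s_k,\tilde s_j]\|+\sum_{k,l}|y_ky_l|\,\|[\tilde s_l,[\tilde s_k,\tilde s_j]]\|\Big).
\end{equation}
The commutator norms have bounded sums by Lemma~\ref{lem:loc}. Each $y_k$ is Gaussian with variance at most $2K^2/\eta$. Thus $\mathcal R_j$ has mean square $O(1/N)$. The last term of Eq.~\eqref{eq:AK}, squared and summed over $a$, has expectation $O(m/N)$.

The pointers are centered and independent of the copies, and their symmetrized $q$--$p$ correlations vanish. The other terms of Eq.~\eqref{eq:AK} therefore have total variance
\begin{equation}
\sum_a\mathrm{Var}(X_a)+\tfrac12\Tr\Sigma+\tfrac12\Tr\big(\Omega\Sigma^{-1}\Omega^\top\big)\le\|X\|_2^2+\|\Omega\|_1+\eta m+o(m).
\end{equation}
It follows that $N'\,\E|q/\sqrt{N'}-\av X|^2\le h(X)+\eta m+o(m)$. Combine this with Eq.~\eqref{eq:bias}, and note that projection onto $\Theta$ cannot increase the error.
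\end{proof}

\noindent\textbf{Running time.} It suffices to reproduce the output distribution to total variation distance $N^{-2}$.

By Eq.~\eqref{eq:fourier} and Duhamel's formula, each $\tilde s_j$ and $\partial_a\tilde s_j$ is a polynomial-size sum of integrals of bounded dimension. The integrands are products of Pauli strings and evolutions under the known Hamiltonian $H_{\tilde\theta}$. Truncating and discretizing the integrals gives, to inverse-polynomial accuracy, a linear combination of polynomially many efficient unitaries with polynomial total weight. Evolution under such a combination, and hence its measurement, takes polynomial time~\cite{BCCKS}. To measure $\mathsf E_{x,2w}B$, measure $B$ with maximally mixed ancillas standing in for the qubits outside the ball.

In an eigenbasis of $\Sigma$ the pointers are independent. Truncate each $p_a$ at a polynomial value and round it to a grid of spacing $\Delta$. The joint wave function after $\mathcal U$ changes in norm by $\Delta\,\mathrm{poly}(n,N)$, plus a negligible tail. For the resulting step function, the value of $q$ modulo $2\pi/\Delta$ is sampled by a quantum Fourier transform with a random offset. For inverse-polynomial $\Delta$ small enough, Chebyshev's inequality shows that this reduction has no effect, except with probability $O(N^{-2})$. Each pointer thus needs $O(\log(nN))$ qubits. This completes the proof of Theorem~\ref{thm:main}.

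\section{Vanishing of the glass parameter}
\label{app:g}

We prove Theorem~\ref{thm:g}. Consider systems converging to a limit system with state $\omega$. Let $0\le Q_k\le\id$ be supported outside balls whose radii tend to infinity. Any limit point $\omega'$ of the functionals $\av{Q_k\,\cdot}$ satisfies $0\le\omega'\le\omega$, because $Q_k$ eventually commutes with each local operator. For local $O,A$, Eq.~\eqref{eq:ward} gives
\begin{equation}
\av{Q_k\,(OA^{(0)}-A^{(-\im)}O)}=\av{[A^{(-\im)},Q_k]\,O}\longrightarrow0 .
\label{eq:cond}
\end{equation}
So $\omega'$ is a multiple of a KMS state. Every contraction is a combination of four positive contractions with coefficients of modulus one. Restricting $Q$ to positive contractions therefore changes $\zeta$ by a factor of at most $4$.

\emph{Part (i).} A bounded finite-range interaction has a unique KMS state if $D=1$~\cite{araki}, or if $\beta$ is small enough~\cite[Sec.~6.2.5]{BR}. Neither statement requires translation invariance. In these cases $\omega'=\omega'(\id)\,\omega$, so $\av{P_aQ_k}-\av{P_a}\av{Q_k}\to0$. Every sequence of systems has a convergent subsequence, so $\zeta_{x_a,r}(P_a)\to0$ uniformly. Now take $u=0$ in the definition of $g$.

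\emph{Part (ii).} Fix one of the finitely many terms $P$ up to translation, and an integer $k$. Let $B$ be $P$ minus the average of its translates by $L_0\{0,\dots,k-1\}^D$. This choice has $|u|^2=k^{-D}$ and $\|B\|\le2$, and $B$ has mean zero in every $L_0\mathbb Z^D$-periodic state. Let $B_x$ be its translate by $x$, which fits inside the cube for all but a vanishing fraction of the sites $x$. Since $k$ is arbitrary, it suffices to show that the average of $\zeta_{x,r}(B_x)$ tends to zero along every sequence with $r,L\to\infty$.

Suppose that this average stays above $\delta>0$ along a subsequence. For positive contractions $Q$, we have
\begin{equation}
|\av{B_xQ}-\av{B_x}\av Q|\le|\av{B_xQ}|+|\av{B_x}| .
\end{equation}
Hence there are positive contractions $Q_x$, possibly equal to $\id$, that act outside the ball around $x$ and satisfy $|\av{B_xQ_x}|\ge\zeta_{x,r}(B_x)/8$. These expectations are real. Keep the sign that carries the larger total, and set $Q_x=0$ for the other sites. The average of $\av{B_xQ_x}$ then has modulus at least $\delta/16$.

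Take a joint limit point $(\omega',\omega)$ of the spatial averages of $A\mapsto\av{Q_xA_x}$ and $A\mapsto\av{A_x}$. The convergence in Eq.~\eqref{eq:cond} is uniform in $x$, and almost all sites are far from the boundary. So $\omega$ is a translation-invariant KMS state, and $\omega'\le\omega$ is a multiple of a KMS state. By hypothesis $\omega'$ is periodic, so $\omega'(B)=0$. This contradicts $|\omega'(B)|\ge\delta/16$.\hfill$\square$

\section{Classical Hamiltonians}
\label{app:classical}

We prove Theorem~\ref{thm:classical}. The entropy argument below is a form of the pinning lemma of Refs.~\cite{Mont,RT}. We regard $\rho_\theta$ as a distribution of spin configurations $\sigma$. Then $\mathcal F(\theta)$ is the covariance matrix of $P=(P_a)$. Let $\CH_{\max}$ be the maximum of $\CH(\theta')$ over $\|\theta'\|_\infty\le\beta+\varepsilon$. By Eq.~\eqref{eq:Cm} and Lemma~\ref{lem:ref}, applied with $\beta+1$, we have $m\le\CH_{\max}\le Cm$.

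\emph{Block scores.} Let $\partial\subset\Lambda$ be a grid of slabs of thickness $R$ and period $\ell$. For a suitable offset, $|\partial|\le DRn/\ell\le Cm/\ell$. No term meets two cells of the complement. Add to $S$ the observables
\begin{equation}
s'_a=\E_\theta[P_a\mid\sigma_\partial]-P_a .
\end{equation}
By the Markov property, $s'_a$ depends on a bounded number of nearby spins and couplings, and has mean zero given all spins outside its cell. It is therefore a Stein field, computable by a sum of bounded size. The list $S'=(s'_a)$ satisfies
\begin{equation}
S'^*S'=T^*S'=\mathcal F_\partial(\theta):=\E\,\mathrm{Cov}_\theta(P\mid\sigma_\partial)\preceq\mathcal F(\theta).
\end{equation}

\emph{Pinning.} Given $\sigma$, draw independent signs $y_a$ with probabilities $\e{-\varepsilon y_aP_a(\sigma)}/(2\cosh\varepsilon)$. Fix $\delta\in(0,1)$. Order the terms at random, choose $k$ uniformly in $\{0,\dots,\lceil\delta m\rceil-1\}$, and reveal the signs of the set $I$ of the first $k$ terms. The conditional law of $\sigma$ is the Gibbs measure at $\theta'=\theta+\varepsilon\,y_I$. The law of total covariance gives
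\begin{equation}
\mathcal F_\partial(\theta)\succeq\E\,\mathcal F_\partial(\theta').
\label{eq:total}
\end{equation}

By the chain rule, the conditional mutual information between the next sign and $\sigma_\partial$ is on average at most $|\partial|/(\delta m)$. For $a\notin I$, Pinsker's inequality bounds this information from below by
\begin{equation}
\tfrac12\tanh^2\!\varepsilon\;\E\,\mathrm{Var}_{\theta'}\big(\E_{\theta'}[P_a\mid\sigma_\partial]\big)=\tfrac12\tanh^2\!\varepsilon\;\E\big(\mathcal F(\theta')-\mathcal F_\partial(\theta')\big)_{aa}.
\end{equation}
The diagonal entries with $a\in I$ sum to at most $\delta m$. For $\ell$ large enough, we obtain
\begin{equation}
\E\Tr\big(\mathcal F(\theta')-\mathcal F_\partial(\theta')\big)\le\delta m+\frac{2|\partial|}{\delta\tanh^2\varepsilon}\le2\delta m .
\label{eq:pin}
\end{equation}

\emph{Weights.} Put $\lambda=\delta^{1/3}$. Let $\varphi(x)=1/x$ for $x\ge\lambda$, continued by its tangent line for $x<\lambda$. This function is convex, decreasing and $\lambda^{-2}$-Lipschitz, and $\varphi(x)\le1/x$. Equations~\eqref{eq:total} and~\eqref{eq:pin} give
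\begin{equation}
\Tr\varphi(\mathcal F_\partial(\theta))\le\E\Tr\varphi(\mathcal F_\partial(\theta'))\le\E\Tr\mathcal F(\theta')^{-1}+2\lambda m\le\CH_{\max}+2\lambda m .
\end{equation}
Let $\Pi$ be the spectral projection of $\mathcal F_\partial(\theta)$ onto $[\lambda,\infty)$. Since $\varphi\ge1/\lambda$ below $\lambda$, its corank is at most $C\lambda m$. Define
\begin{equation}
X=S'\mathcal F_\partial^{-1}\Pi+X_0(\id-\Pi),
\end{equation}
with the inverse taken on the range of $\Pi$. Then $T^*X=\id$, and the coefficient matrix has norm at most $\lambda^{-1}+C$.

The first summand consists of commuting observables, so its value of $h$ is $\Tr(\mathcal F_\partial^{-1}\Pi)\le\CH_{\max}+2\lambda m$. By Eq.~\eqref{eq:hcont}, $h(X)\le\CH_{\max}+C\sqrt\lambda\,m$. Choose $\delta$ and $\eta$ small and apply Proposition~\ref{prop:est}.\hfill$\square$

\twocolumngrid
\begin{thebibliography}{99}
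\bibitem{holevo} A. S. Holevo, \emph{Probabilistic and Statistical Aspects of Quantum Theory} (North-Holland, 1982).
\bibitem{HM} M. Hayashi and K. Matsumoto, J. Math. Phys. \textbf{49}, 102101 (2008).
\bibitem{KG} J. Kahn and M. Gu\c{t}\u{a}, Commun. Math. Phys. \textbf{289}, 597 (2009).
\bibitem{YFG} K. Yamagata, A. Fujiwara, and R. D. Gill, Ann. Statist. \textbf{41}, 2197 (2013).
\bibitem{AAKS} A. Anshu, S. Arunachalam, T. Kuwahara, and M. Soleimanifar, Nat. Phys. \textbf{17}, 931 (2021).
\bibitem{HKT} J. Haah, R. Kothari, and E. Tang, Optimal learning of quantum Hamiltonians from high-temperature Gibbs states, FOCS (2022).
\bibitem{BLMT} A. Bakshi, A. Liu, A. Moitra, and E. Tang, Learning quantum Hamiltonians at any temperature in polynomial time, STOC (2024).
\bibitem{CAN} C.-F. Chen, A. Anshu, and Q. T. Nguyen, Learning quantum Gibbs states locally and efficiently, arXiv:2504.02706.
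\bibitem{Berg} T. Bergamaschi, The stationarity test: a framework for learning quantum many-body systems from their thermal states, arXiv:2610.01074.
\bibitem{Yang} T.-H. Yang, Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test, arXiv:2611.01520.
\bibitem{chains} Optimal learning of quantum spin chains at any temperature, arXiv:2612.29316.
\bibitem{GP} L. P. Garc\'ia-Pintos \emph{et al.}, Phys. Rev. Lett. \textbf{133}, 040802 (2024).
\bibitem{Far} T. Farajollahpour, Frozen modes and instance-dependent lower bounds for Hamiltonian learning from Gibbs states, arXiv:2612.02620.
\bibitem{hyv} A. Hyv\"arinen, J. Mach. Learn. Res. \textbf{6}, 695 (2005).
\bibitem{SJL} S. Shukla, A. Jayakumar, and A. Y. Lokhov, Operator score matching for learning quantum Hamiltonians, arXiv:2609.25246.
\bibitem{DL} Y. Dong and J. Leng, Quantum score matching with applications to learning thermal states, arXiv:2609.28391.
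\bibitem{besag} J. Besag, Biometrika \textbf{64}, 616 (1977).
\bibitem{KHR} F. Koehler, A. Heckett, and A. Risteski, Statistical efficiency of score matching: the view from isoperimetry, ICLR (2023).
\bibitem{Jan} M. Jan\v{z}ura, Kybernetika \textbf{33}, 133 (1997).
\bibitem{LJ} P. Liang and M. I. Jordan, An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators, ICML (2008).
\bibitem{GHG} P. Glaser, K. H. Huang, and A. Gretton, Near-optimality of contrastive divergence algorithms, NeurIPS (2024).
\bibitem{GG} R. D. Gill and M. Gu\c{t}\u{a}, On asymptotic quantum statistical inference, IMS Collections \textbf{9}, 105 (2013).
\bibitem{godambe} V. P. Godambe, Ann. Math. Statist. \textbf{31}, 1208 (1960).
\bibitem{AFD} F. Albarelli, J. F. Friel, and A. Datta, Phys. Rev. Lett. \textbf{123}, 200503 (2019).
\bibitem{AK} E. Arthurs and J. L. Kelly, Bell Syst. Tech. J. \textbf{44}, 725 (1965).
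\bibitem{BB} J.-P. Bouchaud and G. Biroli, J. Chem. Phys. \textbf{121}, 7347 (2004).
\bibitem{MS} A. Montanari and G. Semerjian, J. Stat. Phys. \textbf{125}, 23 (2006).
\bibitem{BR} O. Bratteli and D. W. Robinson, \emph{Operator Algebras and Quantum Statistical Mechanics 2}, 2nd ed. (Springer, 1997).
\bibitem{LR} E. H. Lieb and D. W. Robinson, Commun. Math. Phys. \textbf{28}, 251 (1972).
\bibitem{NSY} B. Nachtergaele, R. Sims, and A. Young, J. Math. Phys. \textbf{60}, 061101 (2019).
\bibitem{BCCKS} D. W. Berry, A. M. Childs, R. Cleve, R. Kothari, and R. D. Somma, Phys. Rev. Lett. \textbf{114}, 090502 (2015).
\bibitem{araki} H. Araki, Commun. Math. Phys. \textbf{44}, 1 (1975).
\bibitem{Mont} A. Montanari, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).
\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, SODA (2012).
\end{thebibliography}

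\end{document}
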